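# Two asymptotically sharp bounds on the solvability of the split common fixed point model for noisy recovery of random spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery of $x\in\{0,\pm1\}^N$ from $b=Ax+\sigma e$ is often posed as the split common fixed point problem $\|u\|_1\le\|x\|_1$, $Au=b$, and treated by algorithms that assume a solution exists. The probability $\theta$ that one exists for some $\sigma>0$ is bounded here for every matrix of full row rank, when the spikes are independent, with density $p$ and symmetric signs. Let $\varepsilon$ be the probability that $x$ is not an $\ell_1$-minimizer for noiseless data. Then $\theta\le\sqrt\varepsilon+p/2$ for any independent, absolutely continuous noise. For white Gaussian noise, $p\le1/4$ and condition number $\kappa$, also $\theta\le\varepsilon+O(\min\{1,\kappa/\sqrt{p\log N}\})$. The first bound is attained in the limit $p\to0$, $pN\to\infty$. The error term of the second has the optimal order when $pN$ is large and the number of rows is unrestricted.

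2020 *Mathematics Subject Classification.* Primary 47J25; Secondary 94A12, 60D05, 90C25.

*Keywords.* Split common fixed point; inconsistent problem; sparse recovery; correlation inequality.

## 1. Introduction

Given closed convex sets $C$, $Q$ in real Hilbert spaces and a bounded linear operator $A$, the split feasibility problem asks for $u\in C$ with $Au\in Q$. Its standard solver is the CQ algorithm of Byrne [5]. If $C=Fix(S)$ and $Q=Fix(T)$, one obtains the split common fixed point problem (SCFP) of Censor and Segal [7]. Moudafi [13] treated demicontractive $S$ and $T$, Cui and Wang [8] removed $\|A\|$ from the step size, and Boikanyo [4] obtained strong convergence.

Recently, Thong, Dung, Tham and Duong [17] proposed two algorithms with momentum and applied them to the model $b=Ax+\sigma e$. Here $A$ is an $m\times N$ matrix, $\sigma e$ is noise, and $x$ consists of $K$ randomly placed spikes $\pm1$. They regard the problem

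$$\min \tfrac12\|Au-b\|^2\quad\text{subject to}\quad u\in C:=\{u:\|u\|_1\le\|x\|_1\}\tag{1}$$

as the SCFP with $S=P_C$ and $T=P_{\{b\}}$, whose solution set is

$$\Omega(x,b)=\{u\in\mathbb R^N:\ \|u\|_1\le\|x\|_1,\ Au=b\}.\tag{2}$$

After renaming a parameter, both algorithms take the form

$$\begin{cases}q_n=v_n+\alpha_n(v_n-v_{n-1}),\\ u_n=q_n-\tau_nA^T(Aq_n-b),\\ v_{n+1}=(1-\xi_n-\rho_n)v_n+\xi_n\big((1-\lambda)u_n+\lambda P_Cu_n\big),\end{cases}\tag{3}$$

where $\lambda,\gamma\in(0,1)$, $\{\alpha_n\}$ is bounded, $\inf\xi_n>0$, $\rho_n\to0$ and

$$\tau_n=\frac{\gamma\|Aq_n-b\|^2}{\|q_n-P_Cq_n\|^2+\|A^T(Aq_n-b)\|^2}.$$

Under further conditions on the parameters, the iterates converge to the least-norm point of (2), provided that this set is nonempty [17, Theorems 3.6 and 3.8]. With noisy data, (1) always has a solution, while (2) may be empty. If it is empty and $A$ has rank $m$, then (3) cannot converge to a solution of (1); see Proposition 3.3.

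This leads to the following question. *Can the matrix be chosen so that noiseless data determine the signal and the noisy SCFP still has a solution?*

For Gaussian matrices the answer is known. Noiseless recovery has a phase transition in $m$ [1, 9], and above it the residual in (1) is positive with high probability [15]. A criterion for other matrices to share this transition appears in [19]. Sensitivity to the radius of $C$ is studied in [3], and algorithms for possibly inconsistent problems in [18]. For an arbitrary matrix, a supporting hyperplane shows that (2) is empty with probability at least $1/2$ if $x$ is recoverable and the noise is Gaussian. We know of no stronger bound valid for all matrices.

Suppose that $A$ has rank $m$ and that the entries of $x$ are independent, equal to $1$ and $-1$ with probability $p/2$ each and to $0$ otherwise. With $\theta$ and $\varepsilon$ as in the abstract, our contributions are the following.

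1. First, for every independent noise with a density, we prove $\theta\le\sqrt\varepsilon+p/2$. Noiseless recovery and solvability of the noisy SCFP occur together with probability at most $1/(4-2p)$.
2. Second, for white Gaussian noise, $p\le1/4$ and condition number at most $\kappa$, we show that they occur together with probability $O(\kappa/\sqrt{p\log N})$. Both results have versions for exactly $K$ spikes, which compare different values of $K$ or sum over them.
3. Third, we construct matrices showing that both bounds are asymptotically sharp. In particular, take white Gaussian noise and matrices with any number of orthonormal rows, and let $pN\to\infty$ with $p\le1/4$. The best joint probability tends to $1/4$ if $p\log N\to0$, and to $0$ if $p\log N\to\infty$.

Sect. 2 contains definitions and lemmas. The bounds are proved in Sect. 3, and the examples are constructed in Sect. 4.

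## 2. Preliminaries

Throughout, $N\ge2$ and $A\in\mathbb R^{m\times N}$ has rank $m\ge1$. A *signal* is a vector with entries in $\{0,\pm1\}$, and its nonzero entries are its *spikes*. We write $x\preceq x'$ if $x'$ is obtained from $x$ by adding spikes. The standard normal distribution function is $\Phi$.

**Definition 2.1.** *Let $x$ be a signal and $e\in\mathbb R^m$.*

- *$x$ is minimal if $\|x\|_1\le\|u\|_1$ whenever $Au=Ax$.*
- *$x$ is identifiable if $\Omega(x,Ax)=\{x\}$.*
- *$(x,e)$ is consistent if $\Omega(x,Ax+\sigma e)\neq\emptyset$ for some $\sigma>0$.*

Identifiable signals are minimal. A signal that is not minimal is not the least-norm point of $\Omega(x,Ax)$, because $\|u\|_1<\|x\|_1$ implies $\langle x,u-x\rangle<0$. By convexity, a consistent pair gives a solvable problem for all sufficiently small $\sigma$.

Put

$$\partial(x)=\{z\in[-1,1]^N: z_i=x_i\text{ whenever }x_i\ne0\},\qquad Y(x)=\{y: A^Ty\in\partial(x)\}.$$

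Then

$$Y(-x)=-Y(x),\qquad x\preceq x'\ \Longrightarrow\ Y(x')\subset Y(x).\tag{4}$$

**Lemma 2.2.** *The pair $(x,e)$ is consistent if and only if $\langle y,e\rangle\le0$ for all $y\in Y(x)$. The signal $x$ is minimal if and only if $Y(x)\ne\emptyset$.*

*Proof.* Let $\Delta_x(h)=\max_{z\in\partial(x)}\langle z,h\rangle$. We have $\|x+h\|_1\ge\|x\|_1+\Delta_x(h)$, with equality if $\|h\|_\infty\le1$. Thus $(x,e)$ is consistent exactly when $\Delta_x(h)\le0$ for some $h$ with $Ah=e$. Likewise, $x$ is minimal exactly when $\Delta_x\ge0$ on $\ker A$. Since $A$ is onto, linear programming duality gives

$$\inf_{Ah=e}\Delta_x(h)=\sup_{y\in Y(x)}\langle y,e\rangle,$$

where $\sup\emptyset=-\infty$ and a finite infimum is attained. Both assertions follow, the second by taking $e=0$. □

**Lemma 2.3.** ([10, Theorem 4.30]) *A signal $x$ is identifiable if and only if the columns of $A$ on its support are independent and some $y\in Y(x)$ satisfies $|(A^Ty)_i|<1$ whenever $x_i=0$.*

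We call such a vector $A^Ty$ a *strict certificate*. Independence of these columns means that vectors in the row space take arbitrary values on the support of $x$.

**Lemma 2.4.** ([6, 9]) *For every $\delta>0$ there are $\varrho>0$ and $d_0$ with the following property. For each $d\ge d_0$, some matrix with $d$ columns and at most $\delta d$ rows makes every signal with at most $\varrho d$ spikes identifiable.*

The next lemma adapts Harris's inequality [12] to the order $\preceq$, in which $1$ and $-1$ are incomparable.

**Lemma 2.5.** *Let $0<p<1$, and let $x$ be a signal with independent entries and $\mathbb P(x_i=1)=\mathbb P(x_i=-1)=p/2$. If $f$ and $g$ are nondecreasing for $\preceq$, then*

$$\operatorname{Cov}(f,g)\ge-\frac p{2-p}\sqrt{\operatorname{Var}f\,\operatorname{Var}g}.$$

*Proof.* Consider first functions of one entry. Then $f-\mathbb Ef$ and $g-\mathbb Eg$ lie in the planar convex cone of $L^2$ generated by $1_{\{1\}}-p/2$ and $1_{\{-1\}}-p/2$. The cosine of the angle between these generators is $-p/(2-p)$. No two vectors of the cone form a larger angle, which proves this case.

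In general, let $f_i=\mathbb E[f\mid x_1,\dots,x_i]-\mathbb E[f\mid x_1,\dots,x_{i-1}]$, and define $g_i$ similarly. Given $x_1,\dots,x_{i-1}$, these are centered nondecreasing functions of $x_i$. The first case and the Cauchy–Schwarz inequality give

$$\operatorname{Cov}(f,g)=\sum_i\mathbb Ef_ig_i\ge-\frac p{2-p}\Big(\sum_i\mathbb Ef_i^2\Big)^{1/2}\Big(\sum_i\mathbb Eg_i^2\Big)^{1/2}.$$

The last two sums are the variances. □

## 3. Inconsistency results

We use the following conditions.

**Condition 3.1.** *The noise $e$ is independent of the signal and has a density on $\mathbb R^m$.*

**Condition 3.2.** *The noise is standard Gaussian, and the ratio of the largest to the smallest of the $m$ singular values of $A$ is at most $\kappa$.*

For $x$ distributed as in Lemma 2.5, let

$$\theta=\mathbb P\big((x,e)\text{ is consistent}\big),\qquad\varepsilon=\mathbb P(x\text{ is not minimal}).$$

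Let $\theta_K$ and $\varepsilon_K$ be the same probabilities for a uniformly chosen signal with exactly $K$ spikes. By (4), both are nondecreasing in $K$. By Lemma 2.2, a signal that is not minimal is consistent with every $e$. Hence

$$\theta-\varepsilon=\mathbb P\big(x\text{ is minimal and }(x,e)\text{ is consistent}\big),\tag{5}$$

and similarly for $\theta_K-\varepsilon_K$.

We first check that the algorithms need consistency.

**Proposition 3.3.** *If $\Omega(x,b)=\emptyset$, then the sequence (3) does not converge to a point of $C$. In particular, it does not converge to a solution of (1).*

*Proof.* Suppose that $v_n\to v\in C$. Then $Av\ne b$, so $A^T(Av-b)\ne0$. Therefore $q_n\to v$, $\tau_n$ has a positive limit, and $u_n\to u\ne v$. The last line of (3) yields $v=(1-\lambda)u+\lambda P_Cu$. The distance of this point from $C$ is $(1-\lambda)\operatorname{dist}(u,C)$. Hence $u\in C$ and $v=u$, a contradiction. □

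Our first bound places no further restriction on the matrix.

**Theorem 3.4.** *Under Condition 3.1, for every $p\in(0,1)$,*

$$\varepsilon\ge\frac{\theta(2\theta-p)}{2-p}.\tag{6}$$

*Consequently,*

$$\theta\le\sqrt\varepsilon+\frac p2\qquad\text{and}\qquad\theta-\varepsilon\le\frac1{4-2p}.$$

*Proof.* For each minimal signal $x$, choose a nonzero $y_x\in Y(x)$. This is possible because $Y(0)$ is a neighborhood of $0$, while $0\notin Y(x)$ for $x\neq 0$. Almost surely, $e$ is orthogonal to none of these finitely many vectors. Fix such an $e$.

Let $f(x)$ be the indicator that $(x,e)$ is consistent, and let $g(x)=f(-x)$. By Lemma 2.2 and (4), both functions are nondecreasing. They have the same mean $\theta_e$. If $f(x)g(x)=1$, then $e$ is orthogonal to all of $Y(x)$, so $x$ is not minimal. Lemma 2.5 now gives

$$\varepsilon\ge\mathbb Efg\ge\theta_e^2-\frac p{2-p}\theta_e(1-\theta_e)=\frac{\theta_e(2\theta_e-p)}{2-p}.$$

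Averaging over $e$ and applying Jensen's inequality proves (6). If $\theta\ge p/2$, then (6) gives $(\theta-p/2)^2\le\theta(\theta-p/2)\le\varepsilon$. It also gives $\theta-\varepsilon\le2\theta(1-\theta)/(2-p)\le1/(4-2p)$. □

**Corollary 3.5.** *Under Condition 3.1, if $K,j\ge1$ and $K+2j\le N$, then*

$$\theta_K\le\sqrt{\varepsilon_{K+2j}}+\frac{K+j}{2N}+2\exp\Big(-\frac{j^2}{6(K+j)}\Big).$$

*Proof.* Take $p=(K+j)/N$ and $\eta=\exp(-j^2/(3(K+j)))$. Chernoff's bounds and monotonicity in $K$ give $\theta\ge\theta_K-\eta$ and $\varepsilon\le\varepsilon_{K+2j}+\eta$. Now apply Theorem 3.4. □

For the second bound we move part of the noise to the signal space, reversing the noise folding of [2]. Its largest entries then act as extra spikes.

**Theorem 3.6.** *Suppose that Conditions 3.1 and 3.2 hold. For integers $0\le K\le N/2$ and $1\le j\le N/6$,*

$$\theta_K\le\varepsilon_{K+j}+2\exp(-j/4)+\exp\Big(-\frac{j^2\log(N/(6j))}{6\kappa^2N}\Big).\tag{7}$$

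*Moreover, there is an absolute constant $c_0$ such that*

$$\sum_{K\le N/2}(\theta_K-\varepsilon_K)\le c_0\kappa\sqrt{\frac N{\log N}}\qquad\text{if }\kappa\le N^{1/8},\tag{8}$$

$$\theta-\varepsilon\le\frac{c_0\kappa}{\sqrt{p\log N}}\qquad\text{if }p\le\frac14.\tag{9}$$

*Proof.* Scaling $A$ changes none of the probabilities, so let $\|A\|=1$. Write $e=Ag+e'$, where $g\sim N(0,I_N)$, $e'\sim N(0,I_m-AA^T)$ and $x$ are independent. Let $x$ be uniform with $K$ spikes.

List the zero positions $i_1,i_2,\dots$ of $x$ in decreasing order of $|g_i|$. Let $x^{(l)}$ be $x$ with the spikes $\operatorname{sign}g_i$ added at $i_1,\dots,i_l$. By symmetry, $x^{(l)}$ is uniform with $K+l$ spikes. Put

$$s=\sqrt{\log(N/(6j))},\qquad F(l)=\exp\Big(-\frac{s^2\max\{l,0\}^2}{6\kappa^2N}\Big).$$

**Claim 1.** The event $G=\{|g_{i_j}|\ge s,\ \|g\|^2\le2N\}$ fails with probability at most $2\exp(-j/4)$.

From $(s+u)^2/2\le s^2+u^2$ we get

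$$\mathbb P(|g_1|\ge s)=\sqrt{\frac2\pi}\int_0^\infty\exp\Big(-\frac{(s+u)^2}2\Big)du\ge\frac{\exp(-s^2)}{\sqrt2}\ge\frac{4j}N.$$

So the number of zero positions with $|g_i|\ge s$ is binomial with mean at least $2j$. By Chernoff's bound it is less than $j$ with probability at most $\exp(-j/4)$. The chi-square tail bound gives $\mathbb P(\|g\|^2>2N)\le\exp(-N/7)\le\exp(-j/4)$.

**Claim 2.**

$$\theta_K-\varepsilon_K\le\sum_{l=0}^{j-1}F(l-1)(\varepsilon_{K+l+1}-\varepsilon_{K+l})+F(j)+2\exp(-j/4).\tag{10}$$

For $l<j$, let $B_l$ be the event that $x^{(l)}$ is minimal and $x^{(l+1)}$ is not. Let $B_j$ be the event that $x^{(j)}$ is minimal. By (4), these events partition the event that $x$ is minimal. For $l<j$ we have $\mathbb P(B_l)=\varepsilon_{K+l+1}-\varepsilon_{K+l}$.

Fix $1\le l\le j$ and put $l'=\min\{l+1,j\}$. Condition on $x$, on all the $|g_i|$, and on the signs at $i_1,\dots,i_{l'}$. This information decides whether $B_l\cap G$ occurs. If it does, choose $y\in Y(x^{(l)})\subset Y(x)$ as a function of $x^{(l)}$, and put $z=A^Ty$. Then $\|z\|_\infty\le1$, $\|y\|\le\kappa\sqrt N$ and

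$$\langle y,e\rangle=\sum_{\nu\le l'}z_{i_\nu}g_{i_\nu}+R,\qquad R=\sum_{i\notin\{i_1,\dots,i_{l'}\}}z_ig_i+\langle y,e'\rangle.$$

The first $l$ terms of the first sum equal $|g_{i_\nu}|$, and a further term, if present, is at least $-|g_{i_l}|$. So this sum is at least $(l-1)s$, and at least $js$ when $l=j$.

The signs of the $g_i$ occurring in $R$ are still independent and symmetric. Hence $R$ is conditionally sub-Gaussian with variance proxy at most $\|g\|^2+\|y\|^2\le3\kappa^2N$. Consistency requires $\langle y,e\rangle\le0$. Its conditional probability is therefore at most $F(l-1)$ for $l<j$, and at most $F(j)$ for $l=j$. For $l=0$ we use the trivial bound $F(-1)=1$. Together with Claim 1, this proves (10).

**Claim 3.** Inequalities (7)–(9) hold.

Since $F\le1$, (10) implies (7). For (8) and (9) we may assume that $N$ is large, by increasing $c_0$.

Let $\kappa\le N^{1/8}$ and $j=\lceil N^{3/4}\rceil$. Then $s^2\ge(\log N)/5$ and $N(F(j)+2\exp(-j/4))\le1$. When (10) is summed over $K$, the differences telescope. Thus

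$$\sum_{K\le N/2}(\theta_K-\varepsilon_K)\le1+\sum_{l\ge0}F(l-1)\le3+\frac{\sqrt{6\pi N}\,\kappa}{2s},$$

which proves (8).

For $p\le1/4$, the number of spikes takes each value with probability $O((pN)^{-1/2})$. It exceeds $N/2$ with probability at most $\exp(-N/8)$. Hence

$$\theta-\varepsilon\le O\big((pN)^{-1/2}\big)\sum_{K\le N/2}(\theta_K-\varepsilon_K)+\exp(-N/8).\tag{11}$$

This gives (9) for $\kappa\le N^{1/8}$. For larger $\kappa$, the right side of (9) exceeds $1$. □

**Remark 3.7.** *1. The term $p/2$ in Theorem 3.4 cannot be reduced. For $A=\operatorname{diag}(\eta,1,\dots,1)$ we have $\varepsilon=0$, and $\theta\to\mathbb P(x_1e_1<0)=p/2$ as $\eta\downarrow0$.*

*2. Suppose that the noise is standard Gaussian and that all minimal signals are identifiable. For $K\ge1$, the number $2^K\binom NK(\theta_K-\varepsilon_K)$ is then the sum of the interior angles at the proper $(K-1)$-faces of the image of the unit $\ell_1$-ball under $A$. So (8) is also an inequality for the angle sums studied in [16].*

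## 4. Sharpness results

In this section the noise is standard Gaussian and independent of $x$. Let $\chi$ be the probability that $x$ is identifiable and $(x,e)$ is consistent. By (5), $\chi\le\theta-\varepsilon$.

**Theorem 4.1.**

*(a) There are absolute constants $c_1,K_0>0$ such that, whenever $p\le1/4$, $pN\ge K_0$ and $\kappa\ge1$, some matrix satisfying Condition 3.2 has*

$$\chi\ge c_1\min\Big\{1,\frac\kappa{\sqrt{p\log N}}\Big\}.$$

*(b) Fix $\vartheta\in(0,1)$. Let $N\to\infty$, $p\to0$, $pN\to\infty$ and $p\log N/\kappa^2\to0$, where $\kappa\ge1$. There are matrices satisfying Condition 3.2 for which*

$$\varepsilon\to\vartheta^2,\qquad\theta\to\vartheta,\qquad\chi\to\vartheta(1-\vartheta).\tag{12}$$

*(c) For each $\delta\in(0,1)$ there is $c_\delta>0$ such that the following can be achieved with orthonormal rows and $m\le\delta N$:*

- *the limits (12), if $pN\to\infty$ and $p\le\exp(-c_\delta\sqrt{\log N})$;*
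- *the bound $\chi\ge N^{-c_\delta/\log(1/p)}$ for large $N$, if $p\le\exp(-c_\delta)$ is fixed.*

The matrices have a few "switch" coordinates. When one of them carries a spike, a single linear constraint forces all vectors of $A^TY(x)$ to lie close together. Consistency is then almost decided by the sign of one Gaussian variable.

**Construction 4.2.**

**Initialization:** Take integers $d,k,n\ge1$ and $r\ge2$ with $N=k+r+1+nd$ and $nd\ge N/2$. Take a subspace $W\subset\mathbb R^d$ containing $\mathbf 1=(1,\dots,1)$, and numbers $\Gamma>0$, $D\ge1$ and $1\le\kappa\le\sqrt N$. Require that

$$\kappa=1,\qquad\text{or else}\qquad d=1\ \text{ and }\ \Gamma\le n/2.\tag{13}$$

**Step 1.** Put $L=2d^29^d$. Choose $w\in(0,\infty)^d$ with $\langle w,\mathbf 1\rangle=1$ such that any two vertices of $W\cap[-1,1]^d$ satisfy

$$\|\zeta-\zeta'\|_1\le L\,|\langle w,\zeta-\zeta'\rangle|.\tag{14}$$

**Step 2.** For $a_0,\dots,a_r\in\mathbb R$ and $\zeta_1,\dots,\zeta_n\in W$, form the vector in $\mathbb R^N$ with

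- $k$ *switch* coordinates $\varphi(i/k)$, $1\le i\le k$, where $\varphi(t)=a_0+\frac1{rN}\sum_{\nu=1}^ra_\nu t^\nu$;
- $r$ *auxiliary* coordinates $a_1,\dots,a_r$;
- one *budget* coordinate $\Gamma^{-1}\sum_{l=1}^n(a_0-\langle w,\zeta_l\rangle)$;
- $n$ *blocks* $\zeta_1,\dots,\zeta_n$.

These vectors form a subspace $V$ of dimension $m=r+1+n\dim W$.

**Step 3.** Let $\bar z\in V$ equal $1$ on the switch and block coordinates and $0$ elsewhere. Let the rows of $U$ be an orthonormal basis of $V$ beginning with $\hat z=\bar z/\|\bar z\|$. Set

$$A=\operatorname{diag}(\kappa^{-1},1,\dots,1)\,U.$$

The weights in Step 1 exist by random isolation, as in [14]. If $w'$ is uniform in $[1,2]^d$ and $u\ne0$, then

$$\mathbb P\big(|\langle w',u\rangle|<9^{-d}\|u\|_\infty\big)\le2\cdot9^{-d}.$$

A vertex is determined by which of its coordinates equal $1$ and which equal $-1$, so there are fewer than $9^d/2$ pairs of vertices. Some $w'$ therefore avoids these events for all their differences. Then $w=w'/\langle w',\mathbf 1\rangle$ satisfies (14).

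*Proof of Theorem 4.1.* Replacing $\kappa$ by $\min\{\kappa,\sqrt N\}$, we may assume that $\kappa\le\sqrt N$.

Call $\psi\in\{0,\pm1\}^d$ *good* if it is identifiable for a matrix with row space $W$. For good $\psi$, let $\zeta(\psi)$ be the vertex maximizing $\langle w,\cdot\rangle$ on the face $W\cap\partial(\psi)$. By (14) and convexity,

$$\|\zeta-\zeta(\psi)\|_1\le L\langle w,\zeta(\psi)-\zeta\rangle\qquad\text{for all }\zeta\in W\cap\partial(\psi).\tag{15}$$

Put $c(\psi)=1-\langle w,\zeta(\psi)\rangle\in[0,2]$ for good $\psi$, and $c(\psi)=0$ otherwise. Since $\zeta(0)=\mathbf 1$, we have $c(0)=0$. For a signal with blocks $\psi_1,\dots,\psi_n$, let $\Lambda=\sum_lc(\psi_l)$. This variable does not depend on $\Gamma$, and

$$\operatorname{Var}\Lambda\le4ndp\le4pN,\qquad\mathbb E\Lambda=pn\ \text{ if }d=1.\tag{16}$$

Call a signal *regular* if all its blocks are good and it has no auxiliary or budget spike. Define two sets of regular signals:

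- $E_0$ consists of those with no switch spike and at least one zero block coordinate;
- $E$ consists of those with between $1$ and $r/2$ switch spikes, all positive, and with $\Gamma-D\le\Lambda<\Gamma$.

**Claim 1.** Signals with switch spikes of both signs are not minimal. Signals in $E_0\cup E\cup(-E)$ are identifiable.

In a vector of $V\cap[-1,1]^N$, every switch coordinate is within $1/N$ of $a_0$. With Lemma 2.2, this proves the first assertion.

For the second we use Lemma 2.3. Vectors of $V$ take arbitrary values on the support of such a signal, by polynomial interpolation on the switch and by goodness on the blocks. Let $\zeta_l'\in W$ be a strict certificate for $\psi_l$.

For $x\in E_0$, take $\zeta_l=\zeta_l'$, $a_1=\dots=a_r=0$ and $a_0=\frac1n\sum_l\langle w,\zeta_l'\rangle$. Then $|a_0|<1$ and the budget coordinate is $0$, so this is a strict certificate.

For $x\in E$ and small $\eta>0$, take

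$$\zeta_l=(1-\eta)\zeta(\psi_l)+\eta\zeta_l',\qquad\varphi(t)=1-\eta\prod_i(t-i/k)^2,$$

where $i$ runs over the switch spikes. This is the classical polynomial for cyclic polytopes [11], and its degree is at most $r$. As $\eta\to0$, the auxiliary coordinates tend to $0$ and the budget coordinate tends to $\Lambda/\Gamma\in[0,1)$. We again obtain a strict certificate. The case of $-E$ follows by symmetry.

**Claim 2.** For each fixed $x\in E\cup(-E)$,

$$\mathbb P\big((x,e)\text{ is consistent}\big)\ge\Phi\Big(-\frac{36\exp(4d)(D+r)\sqrt{\log N}}{\kappa\sqrt N}\Big)-2N^{-5/3}.\tag{17}$$

By symmetry, let $x\in E$. Let $z^0\in V$ have parameters $a_0=1$, $a_1=\dots=a_r=0$ and $\zeta_l=\zeta(\psi_l)$.

Consider any $z\in V\cap\partial(x)$. One of its switch coordinates equals $1$. Hence $a_0\ge1-1/N$, and all switch coordinates are within $2/N$ of $1$. Its budget coordinate is at most $1$, so $\sum_l(1-\langle w,\zeta_l\rangle)\le\Gamma+1$. Subtracting $\Lambda$ gives

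$$\sum_l\langle w,\zeta(\psi_l)-\zeta_l\rangle\le D+1.$$

Using (15) and adding the four kinds of coordinates, we obtain

$$\|z-z^0\|_1\le2+r+2+L(D+1)\le3L(D+r).\tag{18}$$

Write $e=Ug$ with $g\sim N(0,I_N)$. If $z=A^Ty$, then

$$\langle y,e\rangle=\langle z,g'\rangle,\qquad g'=g+(\kappa-1)\langle\hat z,g\rangle\hat z.$$

Each entry of $g'$ has variance at most $1+2\kappa^2/N\le3$. Therefore $\|g'\|_\infty\le4\sqrt{\log N}$ outside an event of probability $2N^{-5/3}$.

The standard deviation of $\langle z^0,g'\rangle$ is at least $\max\{\|z^0\|,\kappa|\langle z^0,\hat z\rangle|\}$. Each vertex $\zeta(\psi_l)$ has a coordinate $\pm1$, so $\|z^0\|\ge\sqrt n$. If $d=1$ and $\Gamma\le n/2$, then

$$\langle z^0,\hat z\rangle=\frac{k+n-\Lambda}{\sqrt{k+n}}\ge\frac{\sqrt n}2.$$

In both cases of (13), the standard deviation is at least $\kappa\sqrt n/2\ge\frac\kappa3\sqrt{N/d}$.

By Lemma 2.2 and (18), consistency holds whenever $\|g'\|_\infty\le4\sqrt{\log N}$ and

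$$\langle z^0,g'\rangle\le-12L(D+r)\sqrt{\log N}.$$

Since $L\sqrt d\le\exp(4d)$, (17) follows.

**Claim 3.** Let $p\le1/4$ and $k=\lceil1/p\rceil$, and suppose that $\kappa=1$ or $d=1$. Suppose also that all blocks are good with probability at least $1-1/N$, and that

$$r\le D:=\min\big\{\sqrt{pN},\ \kappa\exp(-4d)\sqrt{N/\log N}\big\}.$$

If $N$ exceeds an absolute constant, then $\Gamma$ can be chosen so that

$$\chi\ge c_2(3/4)^rD/\sqrt{pN},\tag{19}$$

where $c_2>0$ is absolute.

By (16) and Chebyshev's inequality, with probability at least $1/2$ all blocks are good and $|\Lambda-\mathbb E\Lambda|<3\sqrt{pN}$. Cover this range of $\Lambda$ by at most $7\sqrt{pN}/D$ intervals $[\Gamma-D,\Gamma)$. For one of them, the blocks are good and $\Lambda$ lies in it with probability at least $D/(14\sqrt{pN})$. Its endpoint satisfies $0<\Gamma\le\mathbb E\Lambda+4\sqrt{pN}$, so (13) holds for large $N$.

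The switch carries exactly one spike, a positive one, with probability $\frac{kp}2(1-p)^{k-1}\ge\frac18$. By independence,

$$\mathbb P(E)\ge\frac18\Big(\frac34\Big)^{r+1}\frac D{14\sqrt{pN}}.$$

The right side of (17) is at least $\Phi(-72)-2N^{-5/3}$. With Claim 1, this proves (19).

**Claim 4.** Let $pN\to\infty$, and suppose that $\kappa=1$ or $d=1$. Suppose also that all blocks are good with probability tending to $1$, and that

$$d=O(\sqrt{\log N}),\qquad dp\to0,\qquad\eta_N:=\exp(4d)\sqrt{p\log N}/\kappa\to0.$$

Then the remaining parameters can be chosen so that (12) holds.

Choose $\omega\to\infty$ with $\omega\le\log N$, $\omega p\to0$ and $\omega\eta_N\to0$. Put

$$k=\Big\lceil\frac2p\log\frac1{1-\vartheta}\Big\rceil,\qquad D=\omega\sqrt{pN},\qquad\Gamma=\mathbb E\Lambda+\frac D2,$$

and take $r\in[\omega,\omega+d]$ so that $d$ divides $N-k-r-1$. The requirements of Construction 4.2 hold for large $N$.

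With probability tending to $1$, the signal is regular, has a zero block coordinate, has at most $r/2$ switch spikes, and satisfies $\Gamma-D\le\Lambda<\Gamma$. Moreover, $(1-p/2)^k\to1-\vartheta$ and $(1-p)^k\to(1-\vartheta)^2$. It follows that

$$\mathbb P(E_0)\to(1-\vartheta)^2,\qquad\mathbb P(E)=\mathbb P(-E)\to\vartheta(1-\vartheta),$$

and that switch spikes of both signs occur with probability tending to $\vartheta^2$. These four limits sum to $1$, so Claim 1 gives $\varepsilon\to\vartheta^2$.

The right side of (17) tends to $1/2$. Hence $\liminf\chi\ge\vartheta(1-\vartheta)$. On the other hand, $\chi+\varepsilon\le\theta\le\sqrt\varepsilon+p/2$ by Theorem 3.4. This proves (12).

**Claim 5.** Assertions (a)–(c) hold.

For (a) and (b), take $d=1$ and $W=\mathbb R$, so that every block is good. Claim 3 with $r=2$ and $K_0$ sufficiently large gives (a). Claim 4 gives (b).

For (c), take $\kappa=1$. Apply Lemma 2.4 with $\delta/4$, and assume that $d_0\ge4/\delta$. Let

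$$d=\max\Big\{d_0,\Big\lceil\frac{4\log N}{\varrho\log(1/p)}\Big\rceil\Big\}\le c_3\frac{\log N}{\log(1/p)},$$

where $c_3$ depends only on $\delta$ and we used $pN\ge1$. Let $W$ be spanned by $\mathbf 1$ and the rows of the matrix in that lemma. Then $\dim W\le\delta d/2$, and every block with at most $\varrho d$ spikes is good.

If $p^{\varrho/2}\le1/2$, a block fails to be good with probability at most

$$2^dp^{\varrho d}\le p^{\varrho d/2}\le N^{-2}.$$

In both cases below $r=O(\log N)$, so $m\le\delta N$ for large $N$.

Suppose that $p\le\exp(-c_\delta\sqrt{\log N})$, with $c_\delta^2>8c_3$. Then $d=O(\sqrt{\log N})$, $dp\to0$ and

$$\eta_N\le\exp\Big(\Big(\frac{4c_3}{c_\delta}-\frac{c_\delta}2\Big)\sqrt{\log N}\Big)\sqrt{\log N}\to0.$$

So Claim 4 applies.

Finally, let $p\le\exp(-c_\delta)$ be fixed, where $c_\delta\ge16c_3$ is large enough that $p\le1/4$ and $p^{\varrho/2}\le1/2$. Then $\exp(4d)\le N^{1/4}$. Take $k=\lceil1/p\rceil$ and $r\in[2,d+1]$ so that $d$ divides $N-k-r-1$. For large $N$, Claim 3 gives

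$$\chi\ge\frac{c_2\exp(-5d)}{\sqrt{\log N}}\ge N^{-6c_3/\log(1/p)}.$$

This proves (c). □

**Remark 4.3.** *Taking $\vartheta=1/2$ in (12) shows that the bound $1/(4-2p)$ is asymptotically attained as $p\to0$. Taking $p=1/4$ and $\kappa=1$ in (a), and using (11), shows that the order $\sqrt{N/\log N}$ in (8) is optimal for orthonormal rows.*

## 5. Conclusions

We have bounded how far the choice of matrix can extend the signal processing application of [17] to noisy data. If a full-rank matrix reliably recovers sparse signals with independent, symmetric spikes, then independent noise with a density usually makes the SCFP (2) unsolvable. The iteration (3) then does not solve (1). This does not affect the convergence theorems of [17], which assume that a solution exists.

Two questions remain open. For exactly $K$ spikes, (8) controls $\theta_K-\varepsilon_K$ only on average over $K$. Also, the matrices in Theorem 4.1(a) have $N-\lceil1/p\rceil$ rows. For orthonormal rows with $m\le\delta N$ and a small fixed $p$, we have shown only that the best value of $\chi$ lies between $N^{-c_\delta/\log(1/p)}$ and $O(1/\sqrt{p\log N})$.
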